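# When the Question Depends on the Evidence: A Future-Task Coding Theorem Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Future-task information is the least information a record must keep to answer any task in a given family with small regret. Soltanalian showed that it is a block-coding rate when the family is uniformly compact, the action count is bounded, and the task is chosen independently of the data. We prove the same equality for every family of bounded finite-action tasks. We then determine the rate when the task is chosen by a questioner who sees the stored message and $\kappa$ further nats per observation. For every family with a bounded action count and every $\kappa\in[0,\infty]$, the rate is given by a single-letter minimization of mutual information. Deterministic codes attain it, and an exponential strong converse holds. Finite $\kappa$ is governed by the entropic risk of weak limits of tasks. Unrestricted selection is governed by a different closure, with no Glivenko–Cantelli hypothesis. Sublinear access to the data never costs anything. Linear access can make the rate curve nonconvex, and the rate can jump at $\kappa=\infty$.

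## 1 Asking after the evidence

A record is often questioned by someone who knows something about what was recorded. An auditor may inspect the raw data before choosing a test, and a user may choose a request after seeing a summary. A guarantee for each fixed question need not cover a question selected in this way.

Soltanalian [1] measures the cost of preparing for a task family $\mathcal T$ by its future-task information $\mathsf R_{\mathcal T}(D)$. His coding theorem [1, Theorem 3] identifies this quantity with an optimal fixed-length rate under three restrictions. The regret profiles must be compact in the uniform norm, the number of actions must be bounded, and the task must be independent of the data and the message. We remove the first two restrictions and compute what it costs to remove the third.

### 1.1 What compactness conceals

A compact family is close to a finite one. On a long block, the law of large numbers then controls all its tasks together, so selection gains nothing.

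A noncompact family can contain a sequence of tasks that depend on ever finer features of the evidence. To any finite code, their losses look like fresh noise. A fixed task feels only the mean of that noise. A questioner who chooses among $e^{n\kappa}$ tasks can collect a large deviation of it and aim that deviation at the decoder's actions. An unrestricted questioner can also use events whose probabilities vanish along the sequence.

| Access to the data | Tasks that determine the rate | Cost of an action |
|---|---|---|
| $o(n)$ nats | the family $\mathcal T$ | mean regret |
| $n\kappa$ nats | the weak closure $\overline{\mathcal T}$ | entropic risk |
| unrestricted | the sample closure $\widehat{\mathcal T}$ | regret enforceable on finite samples |

*Table 1. The three regimes of Theorem 2.*

### 1.2 Relation to source coding and adaptive selection

Dembo and Weissman [2] prove a coding theorem for a family of expected-distortion constraints. With common randomness and variable-length messages, channel simulation handles very general per-letter constraints [3, 4]. The fixed-task part of our theorem is close to these results. It adds deterministic codes, attainment at every distortion level, and tolerance of sublinear selection. Recent work on task families [5, 6, 7] also keeps the task independent of the data.

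Raginsky [8] is the closest antecedent for selected tasks. He controls the worst empirical deviation over a class of test functions, provided the class is Glivenko–Cantelli, and recovers the ordinary rate. We determine the rate without such a hypothesis, and it can be larger. Jain and Zhang [9] and Bottesch, Gavinsky and Klauck [10] bound one-way communication when input and query have limited mutual information. Their bounds use VC dimension and do not give an exact rate. Distributionally robust coding [11] perturbs the source law within a relative-entropy ball. Here the source law stays fixed, and the questioner tilts only fluctuations inside the task family.

Several ideas in the proofs are borrowed. The splitting representation, the calibrated state, and the use of finite subcovers of a task closure follow [1]. The weak limits are Young measures [12], and extracting nearly conditionally independent terms from a sequence goes back to Aldous [13]. The risk functional is a conditional form of entropic value-at-risk [14]. The square-root bound in Proposition 5 is the analogue of a selection-bias bound of Russo and Zou [15]. The sample closure and the auxiliary Lemma 13 are in the spirit of Talagrand's description of the failure of uniform laws [16]. Conditioning on the success event is a standard route to strong converses [17]. The main contribution is the exact rate for $0<\kappa\le\infty$.

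## 2 Evidence, messages, and questioners

The world $\Theta$ and the evidence $Y$ are standard Borel random variables. By a Borel embedding we take $Y\in[0,1]$, with law $P$. A task $t$ has a finite action set $\mathcal A_t$ and a measurable loss $\ell_t(a,\theta)\in[0,1]$. Its regret table is a Borel version of
$$
x_t(y,a)=\mathbb E[\ell_t(a,\Theta)\mid Y=y]-\min_b\mathbb E[\ell_t(b,\Theta)\mid Y=y].
$$
The family $\mathcal T$ is any nonempty set of tasks. Information is measured in nats.

A *table* is any $[0,1]$-valued Borel function $g(y,a)$ with finitely many actions. Put $\|g-g'\|=\mathbb E\max_a|g(Y,a)-g'(Y,a)|$. A *retained state* $U$ is the standard Borel output of a channel from $Y$. Its Bayes cost for $g$ is
$$
r_U(g)=\mathbb E\min_a\mathbb E[g(Y,a)\mid U]=\min_\tau\mathbb E\,g(Y,\tau(U)).
$$
For every $U$,
$$
|r_U(g)-r_U(g')|\le\|g-g'\|.\tag{1}
$$
The future-task information of [1] is
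$$
\mathsf R_{\mathcal T}(D)=\inf\{I(Y;U):\ \sup\nolimits_t r_U(x_t)\le D\},\qquad \inf\varnothing=\infty .
$$

Consider $n$ independent copies of the experiment. An $(n,m)$-code has a possibly randomized encoder $Y^n\to J\in[m]$ and a decoder $a_t:[m]\to\mathcal A_t^n$ for each task. The regret on task $t$ is
$$
L_t=\frac1n\sum_{i=1}^n x_t\bigl(Y_i,a_{t,i}(J)\bigr).
$$
The rate of a code sequence is $\limsup_n n^{-1}\ln m_n$. As in [1], let $R_{\rm op}(D)$ be the infimum of rates with $\limsup_n\sup_t\mathbb EL_t\le D$. For this fixed-task criterion, encoder and decoder may also share an independent seed.

**Definition 1 (Selected tasks).** A questioner assigns to each message $j$ a nonempty finite list $\mathcal L(j)\subseteq\mathcal T$. It then announces the listed task on which the code does worst, so the regret is
$$
L^*=\max_{t\in\mathcal L(J)}L_t .
$$
For $\kappa<\infty$, fix positive integers $N_n$ with $n^{-1}\ln N_n\to\kappa$, and admit lists of size at most $N_n$. For $\kappa=\infty$, admit all finite lists. Let $R^\kappa_{\rm op}(D)$ be the infimum of rates with $\limsup_n\sup_{\mathcal L}\mathbb EL^*\le D$.

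Such a questioner knows the code and the message, and receives $\ln N_n$ nats of advice computed from $(Y^n,J)$. The announced task is conditionally independent of $\Theta^n$ given $Y^n$. Hence $\mathbb EL^*$ is still the excess loss over the full-evidence Bayes rule for the announced task. We do not include a shared seed in this criterion.

## 3 The information that selected tasks require

For $\kappa=0$ the family is unrestricted, and we put $\Delta^0(U)=\sup_t r_U(x_t)$. For $\kappa>0$ we assume a common action set $[d]$. Duplicating actions reduces any bounded action count to this case.

### 3.1 Two closures of a task family

**The weak closure.** Let $\mathcal K$ be the set of probability measures $P(dy)K(d\xi\mid y)$ on $[0,1]\times[0,1]^d$ with first marginal $P$. It is compact and metrizable in the weak topology. Because the marginal is fixed, approximation of $w$ by continuous functions shows that
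$$
K\mapsto\iint w(y)f(\xi)\,K(d\xi\mid y)P(dy)\tag{2}
$$
is continuous for every $w\in L^1(P)$ and every continuous $f$. These maps generate the topology, which therefore does not depend on the embedding of $Y$.

Identify $t$ with the law of $(Y,x_t(Y,\cdot))$, and let $\overline{\mathcal T}$ be the closure of $\mathcal T$ in $\mathcal K$. The regrets of a limit task may be random even when $Y$ is given. For $\eta>0$, its *entropic table* is
$$
K^\eta(y,a)=\eta\ln\int e^{\xi_a/\eta}\,K(d\xi\mid y).
$$
For $0<\kappa<\infty$, define
$$
\Delta^\kappa(U)=\sup_{K\in\overline{\mathcal T}}\ \inf_{\eta>0}\bigl\{\eta\kappa+r_U(K^\eta)\bigr\}.\tag{3}
$$

**The sample closure.** For nonempty $F\subseteq\mathcal T$ and $a^n\in[d]^n$, put
$$
M_F(y^n,a^n)=\operatorname*{ess\,sup}_{t\in F}\ \sum_{i=1}^n x_t(y_i,a_i).
$$
This is the least upper bound modulo $P^n$-null sets. It equals almost everywhere the ordinary supremum over a suitable countable subfamily. Let $F^\sharp$ be the set of tables $g$ such that
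$$
\sum_{i=1}^n g(y_i,a_i)\le M_F(y^n,a^n)\quad\text{for all }n,\text{ all }a^n,\text{ and }P^n\text{-a.e. }y^n.\tag{4}
$$
Thus a questioner restricted to $F$ can enforce the cost $g$ against any given sequence of actions. A decoder, however, may answer different tasks differently. This leads to
$$
\widehat{\mathcal T}=\bigcap_{\Pi}\ \bigcup_{F\in\Pi}F^\sharp,\qquad
\Delta^\infty(U)=\sup_{g\in\widehat{\mathcal T}}r_U(g),\tag{5}
$$
where $\Pi$ ranges over the finite partitions of $\mathcal T$. Every $x_t$ belongs to $\widehat{\mathcal T}$.

### 3.2 A coding theorem for every level of access

**Theorem 2 (Future-task coding with selected tasks).** *Let $\mathcal T$ be any nonempty task family, let $\kappa\in[0,\infty]$, and let $D\ge0$. If $\kappa>0$, assume a bounded action count. Then*
$$
\boxed{R^\kappa_{\rm op}(D)=\mathsf R^\kappa(D):=\inf\{I(Y;U):\Delta^\kappa(U)\le D\}.}\tag{6}
$$
*For every family, also $R_{\rm op}(D)=\mathsf R^0(D)=\mathsf R_{\mathcal T}(D)$. Moreover:*

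1. *If $\mathsf R^\kappa(D)<\infty$, the infimum is attained. There are deterministic codes of that rate with $\sup_{\mathcal L}\mathbb P\{L^*>D+\varepsilon\}\to0$ for every $\varepsilon>0$.*

2. *Let $0\le R<\mathsf R^\kappa(D)$, and if $\kappa=0$ assume $N_n\to\infty$. There is $c>0$ such that, for all large $n$, every code with $m\le e^{nR}$ has an admissible list, the same for all messages, with*
$$
\mathbb P\{L^*\le D+c\}\le e^{-cn}.
$$

The converse first reduces the constraint to finitely many tasks or limit tasks. This uses compactness of the set of posterior splits, which holds for every family. For $0<\kappa<\infty$, a limit task is then approached by actual tasks that share one decoder, since only finitely many decoders exist. These tasks simulate independent draws from the limit kernel, and the worst of $e^{n\kappa}$ draws realizes the entropic risk.

Achievability for finite $\kappa$ encodes a finite summary of the evidence. Given the summaries, the remaining fluctuations are independent, and a Chernoff bound matches the converse. For $\kappa=\infty$, all tasks in one part of a suitable partition share a decoder, found by a minimax argument. Appendices A–D contain the proofs.

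The calibrated reduction and the dual formula of [1, Theorems 2 and 3] also extend to all families. For each action count, choose a countable $\|\cdot\|$-dense set of the tasks with that count. Let $\mathcal T_0$ be the union of these sets, and put $X=(x_t(Y,a))_{t\in\mathcal T_0,\,a\in\mathcal A_t}$.

**Proposition 3 (Calibration and duality for all families).** *For every $\mathcal T$ and $D\ge0$,*
$$
\begin{aligned}
\mathsf R_{\mathcal T}(D)&=\inf\Bigl\{I(X;Z):\ \mathbb E[X\mid Z]=Z,\ \ \sup_{t\in\mathcal T_0}\mathbb E\min_aZ(t,a)\le D\Bigr\}\\
&=\sup_{\Lambda}\ \min_U\Bigl\{I(Y;U)+\sum_t\Lambda_t\,[r_U(x_t)-D]\Bigr\},
\end{aligned}
$$
*where $\Lambda$ ranges over finitely supported nonnegative weights on $\mathcal T$. Strict feasibility is not required.*

### 3.3 Arbitrary reproduction alphabets

Unrestricted selection can be solved without any bound on the number of actions. Let $\mathcal A$ be any nonempty set, and let $F$ be a nonempty family of distortions $[0,1]\times\mathcal A\to[0,1]$, Borel in the first variable. Define $M_F$ and $F^\sharp$ as above, with $\mathcal A$ in place of $[d]$. A code now has a single decoder $a:[m]\to\mathcal A^n$, and its distortion is $n^{-1}\mathbb E\,M_F(Y^n,a(J))$.

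**Proposition 4 (Worst empirical distortion).** *The infimum of rates of code sequences whose distortion has limit superior at most $D$ is*
$$
\lim_{\varepsilon\downarrow0}\ \inf\Bigl\{I(Y;A):\ A\in\mathcal A\text{ finite-valued},\ \max_{g\in F^\sharp}\mathbb E\,g(Y,A)\le D+\varepsilon\Bigr\}.
$$

No Glivenko–Cantelli assumption is made on $F$. Taking $\mathcal A=\prod_t\mathcal A_t$, so that a reproduction lists one action per task, gives $R^\infty_{\rm op}$ for every task family.

## 4 The price of a selected question

Operationally, $R^\kappa_{\rm op}(D)\ge\mathsf R_{\mathcal T}(D)$ for all $\kappa$. The next result bounds the gap and gives conditions under which it vanishes.

**Proposition 5 (Floors, stability, and free selection).**

1. *For every family and every $\kappa<\infty$,*
$$
R^\kappa_{\rm op}\bigl(D+\sqrt{\kappa/2}\bigr)\le\mathsf R_{\mathcal T}(D).
$$
*The constant $1/\sqrt2$ cannot be reduced.*

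2. *For a bounded action count and $0<\kappa\le\infty$, the finite-information floor is*
$$
\inf\{D:\mathsf R^\kappa(D)<\infty\}=\Delta^\kappa(Y).
$$

3. *If the tables share an action set and are totally bounded in $\|\cdot\|$, then $\mathsf R^\kappa=\mathsf R_{\mathcal T}$ for all $\kappa<\infty$. If they are totally bounded in the essential supremum norm, this also holds for $\kappa=\infty$.*

By the Arzelà–Ascoli theorem, the assumptions of [1, Theorem 3] imply the last condition. In that setting, Theorem 2 adds unrestricted selection and a strong converse at no cost in rate. Outside it, the three regimes separate.

**One bit with changing stakes.** Let $\Theta=Y=(B,C_1,C_2,\ldots)$ have independent coordinates, with $B$ a fair bit and $C_j\sim\operatorname{Ber}(p_j)$. Task $j$ asks for $B$ and charges $C_j$ for an error. Write $h$ for binary entropy, and fix $p\in(0,1)$.

**Proposition 6 (Exact curves for changing stakes).**

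1. *Let $p_j=p$ and $\kappa<\infty$. Put*
$$
G_\kappa(q)=\inf_{\eta>0}\bigl\{\eta\kappa+q\,\eta\ln(1-p+pe^{1/\eta})\bigr\},\qquad
q_\kappa(D)=\max\{q\in[0,\tfrac12]:G_\kappa(q)\le D\}.
$$
*Then $\mathsf R^\kappa(D)=\ln2-h(q_\kappa(D))$. Here $G_0(q)=pq$, whereas $G_\kappa(q)=q$ whenever $q\ln(1/p)\le\kappa$. For $p=2^{-10}$ and $\kappa=\frac52\ln2$, the curve $\mathsf R^\kappa$ is not convex.*

2. *Let $p_j=p/\ln(j+2)$. Then $\mathsf R^\kappa(D)=0$ for all $\kappa<\infty$ and $D\ge p/2$, while $\mathsf R^\infty(D)=\ln2-h(D)$ for $0\le D\le\frac12$.*

In the first family, $\ln(1/p)$ nats of advice suffice to place a stake on one error. When errors are rare, the questioner can charge all of them. Every fixed-task curve is convex, by mixing retained states. Thus (6) cannot in general be obtained by applying the fixed-task theorem to an enlarged family.

## 5 Consequences and limits

Future-task information is an operational rate for every bounded finite-action family. It remains the rate when the questioner sees the message and a sublinear amount of the data. Compactness matters when access is linear or unrestricted, and (3) and (5) give the exact cost of its absence.

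One case remains open. For $0<\kappa<\infty$ with unbounded action counts, we prove the bound in Proposition 5(1) but no exact formula. The results are also not algorithmic. In particular, although (6) optimizes a single-letter channel, membership in $\widehat{\mathcal T}$ involves samples of every size.

# Supplementary proofs

## A Three lemmas on retained states and codes

In each regime, $\Delta^\kappa(U)$ is a supremum of *constraints* $\rho(U)$. These are $r_U(x_t)$ for $\kappa=0$, the inner infimum in (3) for $0<\kappa<\infty$, and $r_U(g)$ with $g\in\widehat{\mathcal T}$ for $\kappa=\infty$.

The function $\eta\mapsto K^\eta(y,a)\in[0,1]$ is continuous and nonincreasing. Let $K^0$ be its limit at zero. By dominated convergence, $\eta\mapsto K^\eta$ is $\|\cdot\|$-continuous on $[0,\infty)$. Values $\eta>1/\kappa$ cost more than one, so the infimum in (3) is a minimum over $[0,1/\kappa]$.

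**Lemma 7 (Finitely many constraints suffice).** *If $\mathsf R^\kappa(D)<\infty$, its infimum is attained. If $0\le R<\mathsf R^\kappa(D)$, there are $\varepsilon\in(0,1)$ and constraints $\rho_1,\ldots,\rho_k$ such that*
$$
I(Y;U)\le R+\varepsilon\quad\Longrightarrow\quad\max_l\rho_l(U)>D+5\varepsilon.\tag{7}
$$

*Proof.* Let $\mathcal M$ be the weakly compact set of laws $\mu$ on $\mathcal P([0,1])$ with barycenter $P$. The law of the posterior of $Y$ given $U$ lies in $\mathcal M$. Conversely, each $\mu$ is realized by $U=q$ under the joint law $\mu(dq)q(dy)$. In this correspondence,
$$
I(Y;U)=\int D_{\rm KL}(q\|P)\,\mu(dq),\qquad r_U(g)=\int\min_a\Bigl[\int g(y,a)\,q(dy)\Bigr]\mu(dq).
$$
The first functional is lower semicontinuous. The second is continuous when $g$ is continuous in $y$. Such tables are $\|\cdot\|$-dense, and (1) is uniform over $\mathcal M$. Hence the second functional is continuous for every table.

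By (1) again, $\eta\kappa+r_U(K^\eta)$ is jointly continuous in $(\mu,\eta)$. Its minimum over $[0,1/\kappa]$ is therefore continuous. Thus every constraint is continuous on $\mathcal M$, the feasible set is compact, and attainment follows.

Now choose $R<R'<\mathsf R^\kappa(D)$. The open sets $\{\rho>D+1/j\}$, over all constraints $\rho$ and integers $j\ge1$, cover the compact set $\{I\le R'\}$. A finite subcover gives (7) for small $\varepsilon$. ∎

**Lemma 8 (A channel from a rare success).** *Let $J\in[m]$ be generated from $Y^n$, with $m\le e^{nR}$. Given tables $g_l$, decoders $a_l$, and numbers $D_l$ for $l\le k$, put*
$$
G=\Bigl\{\frac1n\sum_i g_l(Y_i,a_{l,i}(J))\le D_l\ \text{ for all }l\Bigr\}.
$$
*If $\mathbb P(G)\ge e^{-n\varepsilon^2}$ with $0<\varepsilon<1$, some retained state has $I(Y;U)\le R+\varepsilon$ and $r_U(g_l)\le D_l+\varepsilon$ for all $l$.*

*Proof.* Let $Q=\mathbb P(\cdot\mid G)$. Then $D_{\rm KL}(Q_{Y^n}\|P^n)\le n\varepsilon^2$, and
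$$
\mathbb E_QD_{\rm KL}(Q_{Y^n\mid J}\|P^n)=I_Q(Y^n;J)+D_{\rm KL}(Q_{Y^n}\|P^n)\le n(R+\varepsilon^2).
$$
Under $Q$, take an independent uniform index $\iota\in[n]$, and set $Y'=Y_\iota$ and $U=(J,\iota)$. Divergence from a product measure is at least the sum of the marginal divergences. Together with convexity, this gives
$$
I(Y';U)\le\mathbb E_QD_{\rm KL}(Q_{Y'\mid U}\|P)\le R+\varepsilon^2,\qquad D_{\rm KL}(Q_{Y'}\|P)\le\varepsilon^2 .
$$
By Pinsker's inequality and maximal coupling, we can generate $Y\sim P$ from $Y'$ alone, with $Y\ne Y'$ having probability at most $\varepsilon$. Data processing gives $I(Y;U)\le R+\varepsilon$. The rule $a_{l,\iota}(J)$ has expected cost at most $D_l$ at $Y'$, and hence at most $D_l+\varepsilon$ at $Y$. ∎

**Lemma 9 (Standard covering bound).** *Let $(W,V)$ be jointly distributed, with $V$ finite-valued, and let $P_{W,V}^n(G_n)\to1$. For every $\varepsilon>0$, there are codebooks of $\lceil e^{n(I(W;V)+\varepsilon)}\rceil$ words such that, with probability tending to one, some word $v^n$ has $(W^n,v^n)\in G_n$.*

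*Proof.* By the law of large numbers, we may assume that
$$
\sum_i\ln\frac{P_{V\mid W}(v_i\mid w_i)}{P_V(v_i)}\le n\bigl(I(W;V)+\varepsilon/2\bigr)\quad\text{on }G_n.
$$
With probability tending to one, the section of $G_n$ at $W^n$ has conditional probability at least $1/2$. Its $P_V^n$-probability is then at least $\frac12e^{-n(I(W;V)+\varepsilon/2)}$. Independent words drawn from $P_V^n$ all miss it with probability at most $\exp(-\frac12e^{n\varepsilon/2})$. Some fixed codebook does at least as well as the average. ∎

## B The converse

Fix $0\le R<\mathsf R^\kappa(D)$, and take $\varepsilon$ and $\rho_1,\ldots,\rho_k$ from Lemma 7. Consider any code with $m\le e^{nR}$. For all $n$ beyond a threshold that does not depend on the code, we construct a list with
$$
\mathbb P\{L^*\le D+\varepsilon\}\le2ke^{-n}+\lceil1/\varepsilon\rceil^ke^{-n\varepsilon^2}.\tag{8}
$$
This proves Theorem 2(2) with $c=\varepsilon^2/2$. It also gives the lower bound in (6) for $\kappa>0$, because $\mathbb EL^*\ge(D+\varepsilon)\mathbb P\{L^*>D+\varepsilon\}$.

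### B.1 Fixed tasks and sublinear access

Here $\rho_l(U)=r_U(x_{t_l})$. Use the list $\{t_1,\ldots,t_k\}$. Lemma 8 and (7) force $\mathbb P\{L^*\le D+\varepsilon\}<e^{-n\varepsilon^2}$.

For the fixed-task criterion with a shared seed $\Omega$, take $U=(J,\Omega,\iota)$ with $\iota$ uniform and independent. Independence of the coordinates gives
$$
I(Y_\iota;U)=\frac1n\sum_iI(Y_i;J\mid\Omega)\le\frac1nI(Y^n;J\mid\Omega)\le R.
$$
Also $r_U(x_t)\le\mathbb EL_t$ for every $t$. By (7), $\sup_t\mathbb EL_t>D+5\varepsilon$. This proves the lower bounds for $R_{\rm op}$ and $R^0_{\rm op}$, including when $N_n$ is bounded.

### B.2 Linear access

We need a version of Cramér's lower bound that is uniform in the laws of the summands.

**Lemma 10.** *Let $\kappa>0$ and $0<\varepsilon<1$. For independent $\zeta_1,\ldots,\zeta_n\in[0,1]$, put*
$$
\psi(\theta)=\frac1n\sum_i\ln\mathbb Ee^{\theta\zeta_i},\qquad H=\inf_{\theta>0}\frac{\kappa+\psi(\theta)}\theta .
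$$
*Then*
$$
\mathbb P\Bigl\{\frac1n\sum_i\zeta_i\ge H-\varepsilon-n^{-1/2}\Bigr\}\ge\frac34\exp\bigl\{-(1-\varepsilon)\kappa n-\kappa\sqrt n/\varepsilon\bigr\}.
$$

*Proof.* Since $0\le\psi(\theta)\le\theta$, we have $H\le1$. The function $u(\theta)=\theta\psi'(\theta)-\psi(\theta)$ is continuous and nonnegative, and $u(0)=0$.

If $u(\kappa/\varepsilon)\le(1-\varepsilon)\kappa$, take $\theta=\kappa/\varepsilon$. Then $\psi'(\theta)\ge\psi(\theta)/\theta\ge H-\varepsilon$. Otherwise take $\theta\in(0,\kappa/\varepsilon)$ with $u(\theta)=(1-\varepsilon)\kappa$. Then
$$
\psi'(\theta)=\frac{(1-\varepsilon)\kappa+\psi(\theta)}\theta\ge(1-\varepsilon)H\ge H-\varepsilon .
$$
Tilt the joint law by $\exp\{\theta\sum_i\zeta_i-n\psi(\theta)\}$. Under the tilted law, the average has mean $\psi'(\theta)$ and variance at most $1/(4n)$. It lies within $n^{-1/2}$ of $\psi'(\theta)$ with tilted probability at least $3/4$. That event has original probability at least $\frac34e^{-nu(\theta)-\theta\sqrt n}$. ∎

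**Actual tasks simulate a limit task.** Fix $K\in\overline{\mathcal T}$ and a sequence of tasks $t_s\to K$. There are finitely many maps $[m]\to[d]^n$. After passing to a subsequence, all the $t_s$ have the same decoder $a$.

For independent $\xi^{(i)}\sim K(\cdot\mid y_i)$, define
$$
\pi(y^n,j)=\mathbb P\Bigl\{\frac1n\sum_i\xi^{(i)}_{a_i(j)}\le D+\varepsilon\Bigr\},\qquad
H(y^n,j)=\inf_{\eta>0}\Bigl\{\eta\kappa+\frac1n\sum_iK^\eta(y_i,a_i(j))\Bigr\}.
$$
We evaluate both at $(Y^n,J)$. For every bounded Borel $w=w(Y^n,J)\ge0$,
$$
\limsup_s\mathbb E\bigl[w\,\mathbf 1\{L_{t_s}\le D+\varepsilon\}\bigr]\le\mathbb E[w\pi].\tag{9}
$$
Indeed, the $n$-fold products of the task laws converge weakly, and all have evidence marginal $P^n$. As in (2), they may be tested against an integrable function of $y^n$ times a continuous function of the regrets. For each $j$, use the weight $w(y^n,j)\mathbb P(J=j\mid y^n)$, and approximate the indicator of the closed regret constraint from above by continuous functions. Summing over $j$ gives (9).

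Let $N=\lfloor N_n/k\rfloor=e^{n\kappa+o(n)}$ and $E=\{H>D+3\varepsilon\}$. Suppose $n\ge\varepsilon^{-2}$. On $E$, Lemma 10 with $\theta=1/\eta$ gives
$$
1-\pi\ge\tfrac34\exp\{-(1-\varepsilon)\kappa n-\kappa\sqrt n/\varepsilon\}.
$$
Hence $\pi^N\le e^{-N(1-\pi)}\le e^{-n}$ on $E$ for all large $n$. The threshold depends only on $\kappa$, $\varepsilon$, $k$ and $(N_n)$.

Choose tasks $t^{(1)},\ldots,t^{(N)}$ from the sequence one at a time, tracking
$$
\Phi_b=\mathbb E\Bigl[\mathbf 1_E\ \pi^{N-b}\prod_{r\le b}\mathbf 1\{L_{t^{(r)}}\le D+\varepsilon\}\Bigr].
$$
Apply (9) with $w=\mathbf 1_E\,\pi^{N-b-1}\prod_{r\le b}\mathbf 1\{L_{t^{(r)}}\le D+\varepsilon\}$. It supplies $t^{(b+1)}$ with $\Phi_{b+1}\le\Phi_b+e^{-n}/N$. Since $\Phi_0\le e^{-n}$,
$$
\mathbb P\bigl\{H>D+3\varepsilon,\ \max\nolimits_rL_{t^{(r)}}\le D+\varepsilon\bigr\}\le2e^{-n}.\tag{10}
$$

**Combining the constraints.** Carry out this construction for the kernels $K_1,\ldots,K_k$ that define $\rho_1,\ldots,\rho_k$. Call the resulting decoders $a_l$ and the resulting functions $H_l$. The union of the $k$ lists is admissible, and (10) gives
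$$
\mathbb P\{L^*\le D+\varepsilon\}\le2ke^{-n}+\mathbb P\{H_l\le D+3\varepsilon\text{ for all }l\}.
$$
Each $H_l$ is a minimum over $\eta\in[0,1/\kappa]$. Round a minimizer upward to the grid $\{j\varepsilon/\kappa:1\le j\le\lceil1/\varepsilon\rceil\}$. This raises $\eta\kappa$ by at most $\varepsilon$ and does not raise $K_l^\eta$. The last event is therefore covered by $\lceil1/\varepsilon\rceil^k$ events of the form
$$
\Bigl\{\frac1n\sum_iK_l^{\eta_l}(Y_i,a_{l,i}(J))\le D+4\varepsilon-\eta_l\kappa\ \text{ for all }l\Bigr\},
$$
with deterministic $\eta_l$. If one of them had probability at least $e^{-n\varepsilon^2}$, Lemma 8 would give $I(Y;U)\le R+\varepsilon$ and $\rho_l(U)\le D+5\varepsilon$ for all $l$. This contradicts (7), and (8) follows.

### B.3 Unrestricted access

Now $\rho_l(U)=r_U(g_l)$ with $g_l\in\widehat{\mathcal T}$. Partition $\mathcal T$ by the decoder that each task uses. This partition is finite, so by (5) each $g_l$ lies in $F_l^\sharp$ for some part $F_l$. Let $a_l$ be the decoder of that part.

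Choose a countable subfamily of each $F_l$ that realizes $M_{F_l}(\cdot,a^n)$ for all $a^n\in[d]^n$. Let $F_0$ be their union. By (4), almost surely,
$$
\frac1n\sum_ig_l(Y_i,a_{l,i}(J))\le\sup_{t\in F_0}L_t\qquad\text{for all }l.
$$
Lemma 8 and (7) give $\mathbb P\{\sup_{t\in F_0}L_t\le D+\varepsilon\}<e^{-n\varepsilon^2}$. This event is a decreasing intersection of the corresponding events for finite lists. Some finite list therefore satisfies (8). ∎

## C Achievability for finite access

Fix $0\le\kappa<\infty$, a retained state $U$, and $\varepsilon>0$. For a finite-valued statistic $S=S(Y)$, put
$$
x_{t,S}^\eta(s,a)=\eta\ln\mathbb E\bigl[e^{x_t(Y,a)/\eta}\mid S=s\bigr]\in[0,1].
$$
A *design at level $D'$* consists of finite-valued statistics $S=S(Y)$ and $V=V(U)$, a bound $\bar\eta<\infty$, and, for each task, a number $\eta_t\in(0,\bar\eta]$ and a rule $\tau_t$ such that
$$
\eta_t\kappa+\mathbb E\,x_{t,S}^{\eta_t}\bigl(S,\tau_t(V)\bigr)\le D'.\tag{11}
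$$

**Lemma 11 (Finite designs).**

1. *If $\kappa>0$ and the action count is bounded, there is a design at level $\Delta^\kappa(U)+2\varepsilon$.*
2. *If $I(Y;U)<\infty$, every task family has a design at level $\Delta^0(U)+\sqrt{\kappa/2}+2\varepsilon$.*

*Proof.* Let $S_b$ be the label of the dyadic cell of depth $b$ that contains $Y$.

(1) For $K\in\mathcal K$, put
$$
K_b^\eta(Y,a)=\eta\ln\mathbb E\bigl[e^{K^\eta(Y,a)/\eta}\mid S_b\bigr].
$$
For an actual task this is $x^\eta_{t,S_b}(S_b,a)$. By (2), its value on each cell of positive probability is continuous in $K$. Martingale convergence gives $K_b^\eta\to K^\eta$ almost surely. Jensen's inequality gives $\mathbb E[K_{b'}^\eta\mid S_b]\le K_b^\eta$ for $b'\ge b$.

Given $K\in\overline{\mathcal T}$, choose $\eta>0$ and a rule $\tau$ with $\eta\kappa+\mathbb EK^\eta(Y,\tau(U))<\Delta^\kappa(U)+\varepsilon$. Let $w_a=\mathbb P(\tau(U)=a\mid Y)$. Choose $b$ so large that, with $\bar w_a=\mathbb E[w_a\mid S_b]$,
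$$
\eta\kappa+\mathbb EK_b^\eta(Y,\tau(U))<\Delta^\kappa(U)+\varepsilon,\qquad\sum_a\mathbb E|w_a-\bar w_a|\le\varepsilon .
$$
The first inequality persists for all $\tilde K$ in a neighborhood of $K$. For such $\tilde K$ and every $b'\ge b$,
$$
\begin{aligned}
\mathbb E\tilde K_{b'}^\eta(Y,\tau(U))&\le\sum_a\mathbb E\bigl[\bar w_a\tilde K_{b'}^\eta(Y,a)\bigr]+\varepsilon\\
&\le\sum_a\mathbb E\bigl[\bar w_a\tilde K_b^\eta(Y,a)\bigr]+\varepsilon=\mathbb E\tilde K_b^\eta(Y,\tau(U))+\varepsilon .
\end{aligned}
$$
Finitely many of these neighborhoods cover $\overline{\mathcal T}$. Take $S$ at the largest of their depths, and let $V$ be the tuple of their actions $\tau(U)$. Give each task the parameter and the rule of a neighborhood containing it.

(2) Embed $U$ in $[0,1]$, and let $V_b$ be its dyadic label. Finite information gives a density $f$ of $P_{Y,U}$ with respect to $P\otimes P_U$. Let $f_b$ be its conditional expectation given $(S_b,V_b)$ under the product law. Choose $b$ with $\|f-f_b\|_1\le\varepsilon$, and put $(S,V)=(S_b,V_b)$.

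Under the density $f_b$, the Bayes rule for task $t$ given $U$ costs at most $\Delta^0(U)+\varepsilon$. This density depends on $u$ only through $V$, so some rule $\tau_t(V)$ does at least as well. Put $\bar x_t(S,a)=\mathbb E[x_t(Y,a)\mid S]$. The density $f_b$ depends on $y$ only through $S$ and gives $(S,V)$ its true law. Hence
$$
\mathbb E\,\bar x_t(S,\tau_t(V))\le\Delta^0(U)+\varepsilon .
$$
Hoeffding's lemma gives $x^\eta_{t,S}\le\bar x_t+1/(8\eta)$. Take $\eta_t=(8\kappa)^{-1/2}$ if $\kappa>0$, and $\eta_t=1/\varepsilon$ if $\kappa=0$. ∎

**Lemma 12 (From designs to codes).** *A design at level $D'$ gives deterministic codes of rate $I(S;V)+\varepsilon$ with $\sup_{\mathcal L}\mathbb P\{L^*>D'+2\varepsilon\}\to0$.*

*Proof.* Apply Lemma 9 to $(S,V)$. Let $G_n$ consist of the pairs whose empirical law is within total variation $\varepsilon$ of $P_{S,V}$. The encoder reads only $S^n=(S(Y_i))_{i\le n}$. It sends the index of the first word $v^n$ with $(S^n,v^n)\in G_n$, or index one if there is none. Task $t$ is answered by $\tau_t(v_i)$ at coordinate $i$.

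Condition on a value $s^n$ for which the encoder succeeds. The message and the list are then fixed, and the $Y_i$ are independent with laws $P(\cdot\mid S=s_i)$. By (11) and the definition of $G_n$,
$$
\eta_t\ln\mathbb E\bigl[e^{nL_t/\eta_t}\mid s^n\bigr]=\sum_ix_{t,S}^{\eta_t}(s_i,\tau_t(v_i))\le n(D'+\varepsilon-\eta_t\kappa).
$$
Markov's inequality gives $\mathbb P\{L_t>D'+2\varepsilon\mid s^n\}\le e^{-n\kappa-n\varepsilon/\bar\eta}$. A union bound over at most $N_n=e^{n\kappa+o(n)}$ tasks completes the proof. ∎

Take $U$ attaining $\mathsf R^\kappa(D)$. Use Lemma 11(1) if $\kappa>0$ and Lemma 11(2) if $\kappa=0$. Since $I(S;V)\le I(Y;U)$, Lemma 12 gives rate at most $\mathsf R^\kappa(D)+\varepsilon$, and regret at most $D+4\varepsilon$ with probability tending to one. Let $\varepsilon$ tend to zero slowly with $n$. This proves Theorem 2(1) for finite $\kappa$.

Because $L^*\le1$, the expected-regret bound in (6) follows. Singleton lists give $R_{\rm op}(D)\le\mathsf R_{\mathcal T}(D)$.

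## D Achievability for unrestricted access

### D.1 The empirical supremum

In this lemma the common action set $\mathcal A$ may be arbitrary, as in Section 3.3.

**Lemma 13.** *Let $A\in\mathcal A$ be finite-valued, and let $Z_i=(Y_i,A_i)$ be independent copies of $Z=(Y,A)$. Then*
$$
\frac1nM_F(Z^n)\longrightarrow\max_{g\in F^\sharp}\mathbb E\,g(Z)\quad\text{in probability.}
$$

*Proof.* Enumerate a countable subfamily that realizes $M_F$ for all $n$ and all action sequences from the range of $A$. Use the supremum over it as the version of $M_F$. Changing one $Z_i$ changes $M_F$ by at most one, so the bounded-differences inequality reduces the claim to convergence of $e_n=n^{-1}\mathbb EM_F(Z^n)$. By (4), every $g\in F^\sharp$ has $\mathbb Eg(Z)\le e_n$. It remains to find $g\in F^\sharp$ with $\mathbb Eg(Z)\ge\limsup e_n$.

Let $T_n$ be the first index in the enumeration with $\sum_ix_{T_n}(Z_i)>M_F(Z^n)-1$. It is a symmetric function of $Z^n$. Put $g_n(Z_1)=\mathbb E[x_{T_n}(Z_1)\mid Z_1]$, so that $\mathbb Eg_n(Z)\ge e_n-1/n$. Pass to a subsequence along which $e_n$ tends to its limit superior and $g_n\to g$ weak-star in $L^\infty(P_Z)$. Then $0\le g\le1$ and $\mathbb Eg(Z)\ge\limsup e_n$.

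Fix $k$ and bounded functions $\phi_1,\ldots,\phi_k$. By symmetry in $Z_2,\ldots,Z_n$,
$$
\mathbb E\Bigl[x_{T_n}(Z_1)\prod_{j\le k}\phi_j(Z_j)\Bigr]=\mathbb E\bigl[x_{T_n}(Z_1)\,\phi_1(Z_1)\,W_n\bigr],
$$
where $W_n$ averages $\phi_2(Z_{i_2})\cdots\phi_k(Z_{i_k})$ over distinct indices in $\{2,\ldots,n\}$. This average differs by $O(1/n)$ from a product of sample means, so it converges in $L^1$ to $\prod_{j\ge2}\mathbb E\phi_j(Z)$. The displayed expectation therefore tends to $\mathbb E[g(Z_1)\prod_j\phi_j(Z_j)]$.

The same argument applies to each of the first $k$ coordinates. Products span a dense subspace of $L^1(P_Z^k)$. Thus, for every integrable $\phi\ge0$,
$$
\mathbb E\Bigl[\phi(Z^k)\sum_{i\le k}g(Z_i)\Bigr]=\lim_n\mathbb E\Bigl[\phi(Z^k)\sum_{i\le k}x_{T_n}(Z_i)\Bigr]\le\mathbb E\bigl[\phi(Z^k)M_F(Z^k)\bigr].
$$
Hence $\sum_{i\le k}g(z_i)\le M_F(z^k)$ for $P_Z^k$-almost every $z^k$.

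Set $g(y,a)=0$ wherever $\mathbb P(A=a\mid Y=y)=0$. To verify (4) for a given $a^n$, apply the last inequality to the coordinates with $\mathbb P(A=a_i\mid Y=y_i)>0$. For each of the finitely many possible coordinate sets, the exceptional $y^n$ are $P^n$-null. The other coordinates add nothing to the left side of (4), and they cannot decrease the right side because $x_t\ge0$. So $g\in F^\sharp$. ∎

### D.2 One decoder for each part

Suppose $\Delta^\infty(U)\le D$, and fix $\varepsilon>0$. Give the set of tables with action set $[d]$ the weak-star topology of $L^\infty(P)^d$, in which it is compact.

Each $F^\sharp$ is convex and closed, because integrating (4) against nonnegative $L^1$ functions expresses it by continuous linear inequalities. The sets $C_\Pi=\bigcup_{F\in\Pi}F^\sharp$ are therefore compact. They decrease when $\Pi$ is refined, and their intersection is $\widehat{\mathcal T}$.

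The open sets $O_\tau=\{g:\mathbb Eg(Y,\tau(U))<D+\varepsilon\}$ cover $\widehat{\mathcal T}$. Choose a finite subcover, with rules $\tau_1,\ldots,\tau_k$. By compactness, it covers $C_\Pi$ for some finite partition $\Pi$. For each $F\in\Pi$,
$$
\max_{g\in F^\sharp}\ \min_{s\le k}\ \mathbb Eg(Y,\tau_s(U))\le D+\varepsilon .
$$
The vectors $(\mathbb Eg(Y,\tau_s(U)))_{s\le k}$, for $g\in F^\sharp$, form a compact convex subset of $\mathbb R^k$. The minimax theorem gives a random index $\sigma_F$, independent of $(Y,U)$, such that $A_F=\tau_{\sigma_F}(U)$ satisfies
$$
\mathbb Eg(Y,A_F)\le D+\varepsilon\qquad\text{for all }g\in F^\sharp .
$$

The tuple $V=(A_F)_{F\in\Pi}$ is finite-valued, and $I(Y;V)\le I(Y;U)$. Write $v_F^n$ for the $F$-component of a word $v^n$. By Lemma 13, the sets
$$
G_n=\{(y^n,v^n):M_F(y^n,v_F^n)\le n(D+2\varepsilon)\text{ for all }F\in\Pi\}
$$
have $P_{Y,V}^n$-probability tending to one.

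Use the codebooks of Lemma 9, send the first word with $(Y^n,v^n)\in G_n$, and answer each $t\in F$ with $v_F^n$. For any finite lists, $L^*\le D+2\varepsilon$ almost surely on the event that such a word exists. The rate is $I(Y;V)+\varepsilon$. Taking an optimal $U$ and letting $\varepsilon\downarrow0$ slowly completes the proof of Theorem 2. ∎

### D.3 Proof of Proposition 4

For a finite-valued $A$ satisfying the constraint, Lemmas 13 and 9 give codes of rate $I(Y;A)+\varepsilon$ and limiting distortion at most $D+2\varepsilon$. A diagonal choice proves achievability.

Conversely, given a code, let $A=a_\iota(J)$ with $\iota$ uniform and independent. This variable is finite-valued, and $I(Y_\iota;A)\le I(Y_\iota;J,\iota)\le n^{-1}\ln m$. By (4), $\mathbb Eg(Y_\iota,A)$ is at most the distortion of the code for every $g\in F^\sharp$. ∎

## E Duality, stability, and the examples

### E.1 Proof of Proposition 3

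For calibration we use the argument of [1], with $X$ in a countable product space. Given $U$, put $Z_0=\mathbb E[X\mid U]$, and generate $Z$ from $X$ so that $(X,Z)$ has the law of $(X,Z_0)$. Then $\mathbb E[X\mid Z]=Z$ and $I(Y;Z)=I(X;Z)\le I(Y;U)$. For $t\in\mathcal T_0$, we have $\mathbb E\min_aZ(t,a)=r_U(x_t)$.

Conversely, any calibrated $Z$ generated from $X$ is a retained state with $r_Z(x_t)=\mathbb E\min_aZ(t,a)$ for $t\in\mathcal T_0$. By (1), the constraint extends from $\mathcal T_0$ to $\mathcal T$. This proves the first equality.

The dual value is at most $\mathsf R_{\mathcal T}(D)$, and $\Lambda=0$ shows that it is nonnegative. Let $0\le R<\mathsf R_{\mathcal T}(D)$, and take $t_1,\ldots,t_k$ from Lemma 7. Consider
$$
\{(s,z)\in\mathbb R^{1+k}:\text{ some }U\text{ has }I(Y;U)\le s\text{ and }r_U(x_{t_l})-D\le z_l\text{ for all }l\}.
$$
By the representation on $\mathcal M$, this nonempty set is closed, convex, and upward closed. It omits $(R,0)$. Strict separation gives $\beta,\Lambda_l\ge0$ and $\delta>0$ with
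$$
\beta I(Y;U)+\sum_l\Lambda_l\,[r_U(x_{t_l})-D]\ge\beta R+\delta
$$
whenever $I(Y;U)<\infty$. If $\beta>0$, divide by $\beta$. If $\beta=0$, multiply $\Lambda$ by $R/\delta$. In both cases the dual value is at least $R$. The inner minimum exists by lower semicontinuity on $\mathcal M$. ∎

### E.2 Proof of Proposition 5

(1) The bound follows from Lemmas 11(2) and 12. For sharpness, let $\Theta=Y$ be a sequence of independent fair bits, and let task $j$ ask for bit $j$ under zero–one loss. Then $\mathsf R_{\mathcal T}(1/2)=0$.

Testing (2) on functions of finitely many bits shows that the tasks converge to the kernel $\xi=(C,1-C)$, where $C$ is a fair bit independent of $Y$. Every $U$ therefore has
$$
\Delta^\kappa(U)\ge\frac12+\inf_{\theta>0}\frac{\kappa+\ln\cosh(\theta/2)}\theta=\frac12+(1+o(1))\sqrt{\kappa/2}\qquad(\kappa\downarrow0).
$$
Below this level the rate is infinite.

(2) We have $r_U(g)\ge r_Y(g)$ for every table, so no state is feasible below $\Delta^\kappa(Y)$. The constructions in Lemma 11(1) and Appendix D.2 do not require $I(Y;U)<\infty$. Applied to $U=Y$, they give codes of finite rate at every level above $\Delta^\kappa(Y)$. Now use (6).

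(3) Under total boundedness in $\|\cdot\|$, every sequence of tasks has a subsequence converging in norm to a table $g$. Each $K\in\overline{\mathcal T}$ is thus the law of some $(Y,g(Y,\cdot))$, and $K^\eta=g$. By (1), $\Delta^\kappa=\Delta^0$.

Under total boundedness in the essential supremum norm, partition $\mathcal T$ into finitely many parts of diameter at most $\varepsilon$. For $g\in F^\sharp$ and $t\in F$, (4) with $n=1$ gives $g\le x_t+\varepsilon$ almost everywhere. Hence $\Delta^0\le\Delta^\infty\le\Delta^0+\varepsilon$. ∎

### E.3 Proof of Proposition 6

Put $g(Y,a)=\mathbf 1\{a\ne B\}$, so that $x_j=C_jg$. If $r_U(g)=q$, Fano's inequality gives $I(Y;U)\ge\ln2-h(q)$. A binary symmetric channel from $B$ attains this bound, and its regret on task $j$ is $p_jq$.

(1) Let $\varphi(\eta)=\eta\ln(1-p+pe^{1/\eta})$. It takes values in $[p,1]$, with limit $1$ at zero and limit $p$ at infinity. Thus $G_\kappa$ is continuous and strictly increasing, $pq\le G_\kappa(q)\le q$, and $G_0(q)=pq$.

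The tasks converge to the kernel $K_*$ given by $\xi_a=Cg(Y,a)$, where $C\sim\operatorname{Ber}(p)$ is independent of $Y$. So $\overline{\mathcal T}=\mathcal T\cup\{K_*\}$ and $K_*^\eta=\varphi(\eta)g$. For $\kappa>0$ this gives $\Delta^\kappa(U)\ge G_\kappa(q)$, with equality for the symmetric channel.

For $\kappa=0$ and $I(Y;U)<\infty$, independence gives $\sum_jI(C_j;U,B)\le I(Y;U)$. By Pinsker's inequality, the law of $(C_j,U,B)$ approaches $\operatorname{Ber}(p)\otimes P_{U,B}$ in total variation. Hence $r_U(x_j)\to pq$, and again $\Delta^0(U)\ge G_0(q)$. The rate formula follows in both cases.

The bound $\varphi(\eta)\ge1-\eta\ln(1/p)$ shows that $G_\kappa(q)=q$ when $q\ln(1/p)\le\kappa$. For the stated parameters, $G_\kappa(1/4)=1/4$. Choosing $\eta=1/\ln(1/p)$ gives $G_\kappa(1/2)\le\frac14+\frac1{20}$. Therefore
$$
\mathsf R^\kappa(0)=\ln2,\qquad\mathsf R^\kappa(\tfrac14)=\ln2-h(\tfrac14)>0.13,\qquad\mathsf R^\kappa(\tfrac3{10})=0.
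$$
Convexity would require $\mathsf R^\kappa(\frac14)\le\frac16\ln2<0.12$.

(2) Here $\|x_j\|=p_j\to0$, so Proposition 5(3) gives $\mathsf R^\kappa=\mathsf R_{\mathcal T}$ for finite $\kappa$. A constant state has regret $\sup_jp_j/2\le p/2$.

For every $n$, the series $\sum_jp_j^n$ diverges. In any finite partition of the tasks, some part $F$ has $\sum_{j\in F}p_j^n=\infty$ for infinitely many $n$, and hence for all $n$. By the second Borel–Cantelli lemma, almost surely some task in $F$ has stake one in all $n$ copies. Thus $g\in F^\sharp$, and so $g\in\widehat{\mathcal T}$.

By (4) with $n=1$, every member of $\widehat{\mathcal T}$ is at most $g$. Hence $\Delta^\infty(U)=r_U(g)$, and $\mathsf R^\infty(D)=\ln2-h(D)$ for $0\le D\le\frac12$. ∎
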